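# Many-body quantum chaos without disorder: Spectral form factor of a clean kicked Ising chain at logarithmic times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kos, Ljubotina and Prosen explained the random matrix spectral form factor of a clean kicked Ising chain of $\ell$ spins by treating its $2^\ell$ Ising phases as independent random numbers. We remove this assumption for times $3\le t\le c\ln\ell$. We consider an open chain whose two-body couplings depend only on distance and are rationally independent, as holds for a power law with any exponent outside a countable set. The longitudinal field is generic and asymptotically uniform, and the kick angle $h$ is not a multiple of $\pi/2$. The only average is over the overall coupling constant, in a window whose width is sent to infinity before $\ell$. We prove that $K(t)=2t(1+R_t)(1+\cos^t2h)^\ell$ with a relative error exponentially small in $\ell$, and that the normalized traces have asymptotically Gaussian moments. The explicit term $R_t$ decays exponentially in $t$ when the boundary fields break reflection symmetry. In that case, for $h$ in an open interval around $\pi/4$, we obtain the ramp $K(t)\simeq2t$ and its logarithmic onset time. The proof rests on an arithmetic theorem: with probability exponentially close to one, up to $c\ln\ell$ random binary sequences of length $\ell$ are determined, up to the obvious symmetries, by the sum of their autocorrelations. The range of that theorem is optimal up to the constant $c$.

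## I. Introduction

The quantum chaos conjecture [1] concerns systems with no randomness in their Hamiltonian. It predicts that their spectra nevertheless fluctuate like those of random matrix theory (RMT). When there is a chaotic classical limit, this is explained by pairings of periodic orbits [2,3]. A chain of spins $1/2$ has no such limit.

Kos, Ljubotina and Prosen (KLP) [4] found a pairing mechanism for spins. They expanded the spectral form factor of a kicked Ising chain over closed paths of spin configurations, and assumed that distinct configurations carry independent uniform phases. This *random phase model* gives
$$K(t)\simeq 2t\,(1+\cos^t2h)^\ell, \tag{1}$$
which approaches the RMT value $2t$ after a time of order $\ln\ell$. They found excellent numerical agreement with a clean power-law chain averaged over a single coupling constant. The first open problem in their paper is to justify the assumption.

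Later work has either kept the assumption or changed the model. With random phases, the calculation has been extended to fermions and to all three Dyson classes [5,6]. Random circuits can be solved when the local dimension tends to infinity [7], including translation invariant ones [8]. At finite local dimension, Bertini, Kos and Prosen proved the ramp for the self-dual kicked Ising chain and for dual-unitary circuits, at fixed $t$ as $\ell\to\infty$ [9]. Higher moments were studied in Ref. [10], and Ippoliti transferred the ramp to a static local Hamiltonian [11]. These proofs require dual unitarity and an average over independent disorder along the chain, although the disorder may be weak. We know of no earlier proof of the ramp for a spin-$1/2$ chain without spatial disorder.

Here we give one, for the Hamiltonian of KLP with a generic exponent, a wide averaging window and times up to $c\ln\ell$. The difficulty is that a clean two-body chain has only $\ell-1$ distinct couplings. Averaging therefore imposes only $\ell-1$ quadratic equations on a pair of paths with $2t\ell$ spins, and these equations have accidental solutions. We show that their total weight is exponentially small.

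### A. Spectral form factor of a clean kicked chain

The Floquet propagator is $U=e^{-iH_1}e^{-iH_0}$, with
$$H_1=h\sum_{x=1}^\ell\sigma^{(1)}_x,\qquad H_0=\sum_{x=1}^\ell f_x\sigma^{(3)}_x+J\sum_{1\le x<x'\le\ell}\gamma_{x'-x}\,\sigma^{(3)}_x\sigma^{(3)}_{x'}. \tag{2}$$
Put $\lambda=\cos2h$. The parameters may depend on $\ell$. We assume the following, with $a,b,\lambda_0$ independent of $\ell$.

- **(A1)** The numbers $\gamma_1,\dots,\gamma_{\ell-1}$ are linearly independent over $\mathbb Q$.
- **(A2)** $\sum_x|f_x-a|\le |b|$, where $a\notin\frac\pi4\mathbb Z$.
- **(A3)** $|\lambda|\le\lambda_0<1$.

The form factor is not self-averaging [12], so some average is needed. We average over $J$ alone, at fixed $\ell$:
$$\langle\,\cdot\,\rangle=\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda(\,\cdot\,)\,dJ,\qquad K(t)=\big\langle|\operatorname{tr}U^t|^2\big\rangle. \tag{3}$$
This is analogous to the wave number average for a quantum graph with incommensurate bond lengths [13].

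Let $\nu_t$ be the classical Ising measure on a ring of $t$ spins $\omega_\tau=\pm1$,
$$\nu_t(\omega)=\frac1{1+\lambda^t}\prod_{\tau=1}^t\frac{1+\lambda\,\omega_\tau\omega_{\tau+1}}2 .$$
With $\bar x=\ell+1-x$, define
$$R_t=\prod_{x=1}^\ell\mathbb E_{\nu_t}\cos\Big[(f_x-f_{\bar x})\sum_\tau\omega_\tau\Big],\qquad K_0(t)=2t\,(1+R_t)(1+\lambda^t)^\ell. \tag{4}$$
The factors at $x$ and $\bar x$ are equal, so $0\le R_t\le1$.

**Theorem 1.** *Assume (A1)–(A3). There are positive constants $c=c(\lambda_0)$, $c'=c'(\lambda_0,a)$ and $\ell_0=\ell_0(\lambda_0,a,b)$ such that the following holds for $\ell\ge\ell_0$.*

*(i) For $3\le t\le c\ln\ell$,*
$$\big|K(t)/K_0(t)-1\big|\le e^{-c'\ell}.$$

*(ii) Put $\xi_t=\operatorname{tr}U^t/\sqrt{K_0(t)}$. Take two lists of integers $t_i,t'_j\ge3$, each with sum at most $c\ln\ell$. Then $\langle\prod_i\xi_{t_i}\prod_j\overline{\xi_{t'_j}}\rangle$ differs by at most $e^{-c'\ell}$ from the number of bijections between the lists that match equal entries.*

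The numbers in (ii) are the moments of independent standard complex Gaussian variables. Part (i) is the case of one entry in each list.

Section II reduces the theorem to a statement about binary sequences. Section III applies it to the power-law chain. The statement about sequences is proved in Appendixes A–C.

## II. Resonance expansion of the spectral form factor

Fix the first list and write $t=\sum_it_i$. Let $\Gamma$ be the graph on $\{1,\dots,t\}$ consisting of disjoint cycles of lengths $t_i$. A path is an array $s=(s_{x,\tau})\in\{\pm1\}^{\ell t}$. We call the configuration at a fixed $\tau$ a *row*. The one-spin kick has matrix elements $v_{\pm\pm}=\cos h$ and $v_{\pm\mp}=-i\sin h$. Inserting the spin basis between all factors of $U$ gives
$$\prod_i\frac{\operatorname{tr}U^{t_i}}{(1+\lambda^{t_i})^{\ell/2}}=\sum_s\Psi(s)\,e^{-iJ\sum_r\gamma_rC_r(s)},\qquad C_r(s)=\sum_{\tau=1}^t\sum_{x=1}^{\ell-r}s_{x,\tau}s_{x+r,\tau}. \tag{5}$$
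Here $\Psi(s)=\prod_x\psi_x(s_{x,\cdot})$ and
$$\psi_x(\omega)=\prod_i(1+\lambda^{t_i})^{-1/2}\prod_{\{\tau,\tau'\}\in\Gamma}v_{\omega_\tau\omega_{\tau'}}\prod_\tau e^{-if_x\omega_\tau}.$$
The weight $\mu=|\Psi|^2$ is a probability measure, namely a product of the ring measures $\nu_{t_i}$. Define $t',\Gamma',\Psi',\mu'$ in the same way from the second list. By complex conjugation we may assume $t\ge t'$.

Call $(s,s')$ *resonant* if $C_r(s)=C_r(s')$ for $1\le r<\ell$. By (A1), the average of (5) times the conjugate of its primed version is exactly
$$\sum_{(s,s')\ \mathrm{resonant}}\Psi(s)\overline{\Psi'(s')}. \tag{6}$$

Permuting rows, negating a row and reversing a row all preserve every $C_r$. These operations generate a group $G_t$ of order $4^tt!$. A resonant pair is *trivial* if $t=t'$ and $s'=gs$ for some $g\in G_t$. Otherwise it is *accidental*.

We need only two properties of $\mu$. For $0<p\le1/2$ and $\chi\ge1$, call a probability measure on arrays *$(p,\chi)$-regular* if:

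- given all other spins, each spin takes each value with probability at least $p$;
- $\mathbb E\,e^{w\cdot s}\le e^{\chi|w|^2/2}$ for every real array $w$.

The first property implies that
$$\text{an affine subspace of codimension }\kappa\text{ has measure at most }e^{-p\kappa}, \tag{7}$$
because on such a subspace $\kappa$ suitably chosen spins are determined by the others.

Our $\mu$ is regular with $p=(1-\lambda_0)^2/4$ and $\sqrt\chi=(1+\lambda_0)/(1-\lambda_0)$. The first property follows from the two bond factors at a spin. For the second, consider an open Ising chain in arbitrary real fields. It is a Markov chain with $\mathbb E[\omega_{\tau+1}|\omega_\tau]=\tanh(\beta\omega_\tau+g_\tau)$ for some $g_\tau$, where $\tanh\beta=\lambda$. This is an affine function of $\omega_\tau=\pm1$ with slope at most $|\lambda|$ in modulus. Covariances are therefore bounded by $|\lambda|^{|\tau-\tau'|}$, and $\operatorname{Var}(w\cdot\omega)\le\sqrt\chi\,|w|^2$. The ring in the same fields has density at most $\sqrt\chi$ with respect to the open chain, so its variance is at most $\chi|w|^2$. Integrating this bound on the second derivative of $u\mapsto\ln\mathbb E e^{uw\cdot\omega}$ twice proves the claim, since the mean vanishes at zero field.

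**Theorem 2.** *For every $p,\chi$ there is $c>0$ such that the following holds for all sufficiently large $\ell$. Let $0\le t'\le t$ and $1\le t\le c\ln\ell$. Let $\mu,\mu'$ be $(p,\chi)$-regular measures on arrays with $t$ and $t'$ rows. Then*
$$\sum_{(s,s')\ \mathrm{accidental}}\sqrt{\mu(s)\mu'(s')}\le e^{-c\ell}. \tag{8}$$

For uniform measures and $t=t'$, the sum is the expected number of accidental partners of a random array. Thus $t$ random sequences are determined, up to $G_t$, by the sum of their autocorrelations, except with probability $e^{-c\ell}$. The closest earlier result is Kogler's exponential uniqueness bound for a *single* $0,1$ sequence, obtained in his proof of the Odlyzko–Poonen conjecture [14]. For one sequence the question concerns the factorization of a polynomial. For a sum of autocorrelations it does not, and our method is different.

The logarithmic range in Theorem 2 is optimal up to the constant. Each $C_r$ takes at most $t\ell+1$ values. By the Cauchy–Schwarz inequality, the sum (8) for uniform measures and $t=t'$ is at least $[2^t/(t\ell+1)]^\ell-4^tt!$. This diverges at $t=\lceil2\log_2\ell\rceil$.

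**Proof of Theorem 1.** By Theorem 2, the accidental pairs contribute at most $e^{-c\ell}$ to (6). If $t>t'$, nothing else remains. Let $t=t'$ and put
$$O_g=\sum_s\Psi(s)\overline{\Psi'(gs)},\qquad m=\lfloor\ell/2\rfloor .$$
For each $x\le m$, an element $g$ acts on the $2t$ spins $(s_{x,\cdot},s_{\bar x,\cdot})$ by the same signed permutation. This identifies $G_t$ with the signed permutation matrices that commute with the matrix $S$ exchanging the two blocks of $t$ coordinates.

The sum $\sum_gO_g$ counts each trivial pair once, unless $s$ is fixed by some $g\ne1$. By (7), such arrays have measure at most $|G_t|e^{-pm}$. By Cauchy–Schwarz, the overcounting changes the sum by at most $|G_t|^{3/2}e^{-pm/2}$. This is exponentially small because $|G_t|=e^{o(\ell)}$.

The overlap $O_g$ is a product of factors $o_x$, $x\le m$, times a factor of modulus at most one for the middle site when $\ell$ is odd. Here
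$$o_x=\sum_{\omega\in\{\pm1\}^{2t}}\Phi(\omega),\qquad \Phi(\omega)=(\psi_x\otimes\psi_{\bar x})(\omega)\;\overline{(\psi'_x\otimes\psi'_{\bar x})(g\omega)},$$
and $\sum|\Phi|\le1$. If all but $k$ spins are fixed, each of the $2^k$ remaining values of $|\Phi|$ is at least $p^k$ times their sum. This follows from regularity and Cauchy–Schwarz. There are three cases.

*The permutation underlying $g$ is not an isomorphism from $\Gamma\sqcup\Gamma$ to $\Gamma'\sqcup\Gamma'$.* Then some two spins are joined by a bond in exactly one of the two factors of $\Phi$. With the other spins fixed,
$$\frac{\Phi_{++}\Phi_{--}}{\Phi_{+-}\Phi_{-+}}=-(\tan h)^{\pm2}<0 .$$
For any direction in the complex plane, one of these four numbers therefore makes an angle at least $\pi/4$ with it. Hence $|o_x|\le1-p^2/4$ for every $x\le m$.

*The element $g$ negates some spin.* Fix the other spins. Each factor of $\Phi$ has two bonds at this spin, and flipping it multiplies each bond factor by an imaginary number. So $\Phi_+/\Phi_-$ is a real multiple of $e^{-2i(f+f')}$, with $f,f'\in\{f_x,f_{\bar x}\}$. By (A2), $|\sin2(f+f')|\ge\frac12|\sin4a|$ for all but a bounded number of $x$. For those $x$ we obtain $|o_x|\le1-\frac18p^2\sin^24a$.

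In both cases $O_g$ is exponentially small, uniformly in $g$. So is the sum over all such $g$.

*The element $g$ is a graph isomorphism without signs.* It then matches the cycles of $\Gamma$ with cycles of $\Gamma'$ of equal length. On a cycle of length $t_i\ge3$ it acts by one of $2t_i$ dihedral maps, and it reverses either none or all of the rows of that cycle. The cycle contributes a factor $1$ to $O_g$ in the first case and $R_{t_i}$ in the second.

Each matching of cycles therefore contributes $\prod_i2t_i(1+R_{t_i})$. Dividing by the normalization of the $\xi_t$ proves (ii), and hence (i). ∎

## III. Power-law kicked Ising model: Ramp, Thouless time and self-averaging

The chain simulated by KLP has
$$\gamma_r=N_2\,r^{-\alpha},\qquad f_x=a+N_1b\,x^{-\alpha}, \tag{9}$$
where $N_1^{-1}=\sum_xx^{-\alpha}$ and $N_2^{-1}=(\ell-1)^{-1}\sum_{x<x'}(x'-x)^{-\alpha}$. It satisfies (A2) whenever $a\notin\frac\pi4\mathbb Z$. A nontrivial finite integer combination $\sum_rn_rr^{-\alpha}$ is a nonzero entire function of $\alpha$. Hence (A1) holds for every $\ell$ when $\alpha$ lies outside a countable set $\mathcal E$. An explicit sequence satisfying (A1) is $\gamma_r=e^{-r}$.

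Equation (4) differs from (1) by the factor $1+R_t$, which comes from pairing a path with its mirror image. To bound it, keep only the factors $x=1,\ell$ in $R_t$ and condition on all but $\lfloor t/2\rfloor$ mutually nonadjacent spins of the ring. These spins are then independent, which gives
$$R_t\le\big[1-2p\sin^2(f_1-f_\ell)\big]^{\lfloor t/2\rfloor}. \tag{10}$$
For $\alpha>1$ we have $f_1-f_\ell\to b/\zeta(\alpha)$, where $\zeta$ is the Riemann zeta function.

**Corollary 3.** *There are absolute constants $c,\lambda_*>0$ with the following property. In the model (9), fix $\alpha\in(1,\infty)\setminus\mathcal E$, $a\notin\frac\pi4\mathbb Z$, $b\notin\pi\zeta(\alpha)\mathbb Z$, and $h$ with $|\cos2h|\le\lambda_*$. Put*
$$t^*=\frac{\ln\ell}{\ln(1/|\cos2h|)},$$
*with $t^*=0$ if $\cos 2h=0$. Then $t^*\le\frac c4\ln\ell$. As $\ell\to\infty$ with $3\le t\le c\ln\ell$,*
$$\frac{K(t)}{2t}\to1\quad\text{if }t-t^*\to+\infty,\qquad\Big|\ln\frac{K(t)}{2t}\Big|\to\infty\quad\text{if }t-t^*\to-\infty .$$

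*Proof.* Take $c=c(1/2)$ from Theorem 1 and $\lambda_*=\min(1/2,e^{-4/c})$. Use (10) and, for $\lambda\neq0$, the identity $\ell|\lambda|^t=|\lambda|^{t-t^*}$. ∎

The crossover time predicted by KLP is thus correct up to a bounded number of kicks, for an open set of kick angles.

At $h=\pi/4$ the measure $\nu_t$ is uniform. For $\alpha\in(1,\infty)\setminus\mathcal E$, $a\notin\frac\pi4\mathbb Z$, any $b$ and each fixed $t\ge3$, Theorem 1 and dominated convergence give
$$\lim_{\ell\to\infty}K(t)=2t\,(1+\varrho^{\,t}),\qquad\varrho=\prod_{x=1}^\infty\cos^2\frac b{\zeta(\alpha)\,x^\alpha}. \tag{11}$$
So the mirror term, which is absent from the random phase model, survives the thermodynamic limit. For $b=0$ the limit is $4t$, the RMT value for two independent reflection sectors.

Theorem 1(ii) also gives a statement about individual chains. For a nonempty set $\mathcal T$ of integers in $[3,\frac c2\ln\ell]$,
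$$\Big\langle\Big(\frac1{|\mathcal T|}\sum_{t\in\mathcal T}|\xi_t|^2-1\Big)^2\Big\rangle\le\frac1{|\mathcal T|}+3e^{-c'\ell}.$$
In the setting of Corollary 3, let $\mathcal T$ consist of the integers in $[\frac c3\ln\ell,\frac c2\ln\ell]$. On this window $K_0(t)/2t\to1$ uniformly. By Chebyshev's inequality, for each fixed $\delta>0$,
$$\Big|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\frac{|\operatorname{tr}U^t|^2}{2t}-1\Big|\le\delta \tag{12}$$
for all $J>0$ outside a set of upper density $O(1/\ln\ell)$. For most $J$, a single clean chain therefore shows the ramp after time averaging alone.

Finally, the infinite window in (3) can be replaced by a finite one. For almost every $\alpha>0$, any interval of length at least $e^{\ell^3}$ suffices (Appendix D).

## IV. Conclusion

For times up to $c\ln\ell$, the pairing of paths proposed by KLP follows from the arithmetic of a clean two-body Hamiltonian with rationally independent couplings. The only other contribution that survives is the mirror pairing. Near $h=\pi/4$, this time range contains both the nonuniversal regime and the beginning of the RMT ramp.

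The result does not reach the correction $-2t^2/2^\ell$ or the level spacing distribution. The set $\mathcal E$ contains all rational exponents, including the value $3/2$ used in Ref. [4]. Our averaging window is also far wider than the one used there, so that even the most distant couplings produce large phases.

Going beyond logarithmic times will need a further mechanism. As shown after Theorem 2, at $h=\pi/4$ the accidental resonances outweigh the trivial ones in absolute value by $t\approx2\log_2\ell$. If the ramp persists beyond that time, their amplitudes must cancel.

## V. Appendixes

**Appendix A: Facts about lattices.—** A lattice is a discrete subgroup of a Euclidean space. Its determinant is its covolume in its span, and the zero lattice has determinant $1$. For a primitive sublattice $L'\subset L$, the quotient $L/L'$ is the projection of $L$ orthogonal to $L'$, and $\det L=\det L'\det(L/L')$. Consequently, if a linear contraction $\phi$ maps $L$ into a lattice, then
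$$\det L\ge\det(L\cap\ker\phi)\,\det\phi(L). \tag{13}$$

We use Banaszczyk's transference theorem [15]: if $L$ has rank $n$ and every nonzero dual vector has length at least $\eta$, then $L$ contains $n$ independent vectors of length at most $n/\eta$.

We also need the following form of the reverse Minkowski theorem. The proof is that of Regev and Stephens-Davidowitz [16], with Pisier's position of a convex body in place of the one they use. We claim no novelty for it; see also Ref. [17] for related estimates.

**Lemma 4.** *For $0<\varepsilon\le1$ there is $A\ge2$ with the following property. If $\det L'\ge A^{\operatorname{rk}L'}$ for every sublattice $L'$ of $L$, then for every vector $x$,*
$$\sum_{y\in L+x}e^{-\varepsilon|y|^2}\le e^{\varepsilon\operatorname{rk}L}.$$

*Proof.* Let $\theta(L)$ be the sum at $x=0$. By Poisson summation it bounds every shifted sum. In particular $\theta(L)\le\theta(L')\theta(L/L')$.

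Let $\mathcal G$ be the Gaussian probability measure with density proportional to $e^{-\varepsilon|y|^2}$ on the span of $L$. Let $g(L)$ be the $\mathcal G$-measure of the Voronoi cell. Call $L$ *stable* if it satisfies the hypothesis and $\det L=A^{\operatorname{rk}L}$. After rescaling, the following facts are established in Secs. 2–4 of Ref. [16].

(a) A lattice satisfying the hypothesis has a filtration whose quotients are stable lattices dilated by factors at least one.

(b) The stable lattices of rank $d$ in $\mathbb R^d$ form a compact subset of the lattices of determinant $A^d$. Each boundary point has a nonzero proper primitive sublattice $L'$ with both $L'$ and $L/L'$ stable.

(c) $\theta(L)g(L)\le1$ and $g(L)\ge g(L')g(L/L')$.

(d) If $L$ is a local minimum of $g$ at fixed determinant, then no volume-preserving linear image of its Voronoi cell has larger $\mathcal G$-measure.

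Pisier's theorem [18] gives an absolute constant $C\ge1$ with the following property. Every symmetric convex body in $\mathbb R^d$ has a linear image $\mathcal K$ such that, for all $u\ge1$, at most $e^{Cd/u}$ translates of $u\mathcal K$ cover the unit ball $\mathbb B$, and at most $e^{Cd/u}$ translates of $u\mathbb B$ cover $\mathcal K$.

Apply this to a body of volume $A^d$. Since $\operatorname{vol}\mathcal K\le(5e^C/\sqrt d)^d$, the body has a volume-preserving image $r\mathcal K$ with $r\ge A\sqrt d/(5e^C)$. Translating a symmetric convex body cannot increase its Gaussian measure. Taking $u=2C/\varepsilon$ and using Markov's inequality,
$$\mathcal G(r\mathcal K)\ge e^{-\varepsilon d/2}\,\mathcal G\big(\tfrac ru\mathbb B\big)\ge e^{-\varepsilon d/2}\Big(1-\frac{du^2}{2\varepsilon r^2}\Big)\ge e^{-\varepsilon d}$$
once $A$ is large enough, independently of $d$.

We now show by induction on $d$ that $g(L)\ge e^{-\varepsilon d}$ for stable $L$ of rank $d$. By (b), a minimizer exists. If it is an interior point, use (d) and the last estimate. If it is a boundary point, use (b), (c) and the induction hypothesis. Facts (c) and (a) finish the proof. ∎

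**Appendix B: Solutions of a quadratic equation in polynomials.—** Let $\mathcal V=\mathbb R[z]^n$ and $\mathcal Z=\mathbb Z[z]^n$, with the Euclidean norm on coefficients. Multiplication by $z$ is an isometry. Put $N=2\ell$.

By a *module* we mean a subspace $M\subset\mathcal V$ that is spanned by $M\cap\mathcal Z$, satisfies $zM\subset M$, and contains $z^k\mathcal V$ for some $k$. Let $\det M$ be the determinant of the lattice of elements of $M\cap\mathcal Z$ of degree less than $k$. It does not depend on the choice of $k$, and its square is a positive integer. For modules $M'\subset M$, write $M\ominus M'$ for the orthogonal complement of $M'$ in $M$, which has finite dimension. The projection of $M\cap\mathcal Z$ onto it is a lattice of determinant $\det M/\det M'$.

Let $\pi_M$ be the orthogonal projector onto $M\ominus zM$, and put
$$\Omega(M)=\pi_M(M\cap\mathcal Z).$$
This lattice has rank $n$. Its determinant is $1$, because $\det zM=\det M$.

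Let $B(F,F')=F^{T}\mathsf BF'\in\mathbb R[z]$, where $\mathsf B$ is a constant symmetric signed permutation matrix.

**Proposition 5.** *For $0<\varepsilon\le1$ there is $c_\varepsilon>0$ such that the following holds for large $\ell$ and $n\le c_\varepsilon\ln\ell$. Let $\mathcal S\subset\mathcal Z$ consist of vectors of degree less than $\ell$ with coefficients $\pm1$, and suppose that the polynomial $B(F,F)$ is the same for all $F\in\mathcal S$.*

*Then $\mathcal S$ splits into at most $e^{\sqrt\ell}$ families. Each family $\mathcal F$ lies in a module $M\supset z^N\mathcal V$ with the following property. Put*
$$I=\{D\in M:\ B(M,D)\equiv0\bmod z^N\},$$
*let $\Pi$ be the projector onto $M\ominus I$, and let $\Delta=\operatorname{rk}\Pi$. Then*
$$\sum_{y\in\Pi(\mathcal F)}e^{-\varepsilon|y|^2}\le e^{\varepsilon\Delta}, \tag{14}$$
*where each value $y$ is counted once.*

*Proof.* Take $A$ from Lemma 4 and $c_\varepsilon=1/(10\ln A)$. We attach a module to each solution, show that few modules can occur, and then linearize the equation inside each module. The minimization in Step 1 adapts the canonical filtration of a lattice [19]. The count in Step 2 adapts the margin and mistake bounds of learning theory [20].

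*Step 1: The hull of a solution.* Given $F\in\mathcal S$, choose a module $M$ that minimizes
$$A^{-\operatorname{codim}M}\det M$$
among modules containing $F$ and $z^N\mathcal V$. A minimizer exists because the codimension is at most $nN$ and the squared determinant is an integer. Call $M$ the *hull* of $F$. It has two properties.

**(H1)** Let $L$ be a lattice of linear functionals on $M$ that are integer on $M\cap\mathcal Z$ and vanish on $zM$, on $z^N\mathcal V$ and on $F$. Then $\det L\ge A^{\operatorname{rk}L}$.

Indeed, their common kernel $M'$ is a competing module, of codimension $\operatorname{rk}L$ in $M$. The lattice $L$ has finite index in the dual of the projection of $M\cap\mathcal Z$ onto $M\ominus M'$. Hence $\det L\ge\det M'/\det M\ge A^{\operatorname{rk}L}$.

**(H2)** Every sublattice $L\subset\Omega(M)$ has $\det L\ge A^{-\operatorname{rk}L}$.

Evaluation at $z=0$ vanishes on $zM$ and is a contraction from $\Omega(M)$ into $\mathbb Z^n$. Sublattices of $\mathbb Z^n$ have determinant at least one. By (13), we may therefore assume that $L$ lies in the kernel of the evaluation.

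Then $L$ has a basis $\pi_M(zw_i)$, $1\le i\le k$, with $w_i\in\mathcal Z$ and $zw_i\in M$. The space $M'=M+\operatorname{span}(w_i)$ is a competing module. Multiplication by $z$ maps the component of $w_i$ orthogonal to $M$ isometrically to $\pi_M(zw_i)$. Hence $\dim M'/M=k$ and $\det L\ge\det M'/\det M\ge A^{-k}$.

*Step 2: There are few hulls.* Call any module satisfying (H2) *tame*. The modules $z^j\mathcal V$ are tame.

An intersection of two tame modules is tame. Indeed, $\pi_M$ and $\pi_{M'}$ are contractions from $\Omega(M\cap M')$ into $\Omega(M)$ and $\Omega(M')$. They have no common kernel there, since $zM\cap zM'=z(M\cap M')$. Apply (13) to the first map, and then to the second map on the kernel of the first.

If $M$ is tame, every nonzero vector of $\Omega(M)$ has length at least $1/A$. Since $\det\Omega(M)=1$, the length of a primitive dual vector equals the determinant of the sublattice it annihilates. That determinant is at least $A^{1-n}$. By transference, $\Omega(M)$ contains $n$ independent vectors of length at most $nA^{n-1}$.

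Arrange the tame modules $M\supset z^N\mathcal V$ as the leaves of a tree of depth $N$. The path to $M$ passes, level by level, through the tame modules
$$z^N\mathcal V\subset M\cap z^{N-1}\mathcal V\subset\dots\subset M\cap z\mathcal V\subset M .$$
Let $E_1\ne E_2$ be two children of a vertex $E$, obtained by intersecting leaves with $z^j\mathcal V$. Then $zE_i\subset E\subset E_i$. After exchanging labels we may assume $E_1\not\subset E_2$.

Since $zE_1\subset E_2$, one of the $n$ short independent vectors of $\Omega(E_1)$ lies outside $E_2$. Write it as $\pi_{E_1}w$, with $w\in E_1\cap\mathcal Z$ and $w\notin E_2$. Put $v=z\,\pi_{E_1}w\in E$.

- If $M_1$ is any leaf descending from $E_1$, then $v\in zM_1$. So $\pi_{M_1}v=0$.
- If $M_2$ is any leaf descending from $E_2$, then $w\notin M_2$, because $w\in z^j\mathcal V$. However, $zw\in E\subset M_2$, and $zw-v\in z^2E_1\subset zM_2$. So $\pi_{M_2}v=\pi_{M_2}(zw)$ is a nonzero vector of $\Omega(M_2)$.

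Thus the unit vector $\hat v=v/|v|$ satisfies, for all such leaves,
$$\hat v\cdot\pi_{M_1}\hat v=0,\qquad\hat v\cdot\pi_{M_2}\hat v\ge\delta:=(nA^n)^{-2}. \tag{15}$$

This separation first bounds the number of children of $E$. Choose one leaf $M$ for each child and compress $\pi_M$ to the $n$-dimensional space $E\ominus zE$. Each $\pi_M$ vanishes on $zE$, so by (15) the compressions are $\delta$-separated in operator norm. They have norm at most one. By volume comparison there are at most $\beta=(3/\delta)^{n^2}$ children.

It also bounds how often a path can branch. For a vertex $E$, let $Q_E$ be the point of least Hilbert–Schmidt norm in the convex hull of the projectors $\pi_M$ of its leaves. By convexity, each child $E_1$ satisfies
$$\|Q_{E_1}\|^2\ge\|Q_E\|^2+\|Q_{E_1}-Q_E\|^2 .$$
By (15), distinct children have $\|Q_{E_1}-Q_{E_2}\|\ge\delta$. So at most one child has $\|Q_{E_1}-Q_E\|<\delta/2$, and a step to any other child increases $\|Q\|^2$ by at least $\delta^2/4$. Since $\|Q\|^2\le n$, a path contains at most $4n/\delta^2$ such steps. These steps determine the path.

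The number of tame modules containing $z^N\mathcal V$ is therefore at most
$$(1+N\beta)^{4n/\delta^2}=\exp\big[4n^5A^{4n}\ln(1+N\beta)\big]\le\exp\big(\ell^{2/5+o(1)}\big). \tag{16}$$

Put two solutions in the same *family* if they have the same hull $M$ and the same value of $\pi_MF$. This value is a point of $\Omega(M)$ of length at most $\sqrt{n\ell}$, so it has at most $(1+2A\sqrt{n\ell})^n$ possibilities. By (16), there are at most $e^{\sqrt\ell}$ families for large $\ell$.

*Step 3: Linearization within a family.* Fix a family $\mathcal F$ with hull $M$. For $0\le r\le N$ put
$$M_r=\{D\in M:\ B(M,D)\equiv0\bmod z^r\}.$$
These are modules decreasing from $M_0=M$ to $M_N=I$. Let $\Pi_r$ project onto $M_r\ominus M_{r+1}$, so that $\Pi=\sum_{r<N}\Pi_r$.

For $r<N$ and $D\in M_r\cap\mathcal Z$, let $\phi_D(w)$ be the coefficient of $z^r$ in $B(w,D)$, regarded as a functional of $w\in M$. It is integer on $M\cap\mathcal Z$ and vanishes on $zM$ and on $z^N\mathcal V$. It depends only on $\Pi_rD$, and the map $\Pi_rD\mapsto\phi_D$ is injective. By Cauchy–Schwarz this map is a contraction.

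All members of $\mathcal F$ are congruent modulo $zM$. So the lattice
$$L_r=\{\Pi_rD:\ D\in M_r\cap\mathcal Z,\ \phi_D(F)=0\}$$
does not depend on the choice of $F\in\mathcal F$. By (H1) and (13), it satisfies the hypothesis of Lemma 4.

Now let $F,\tilde F\in\mathcal F$ have the same projections $\Pi_0,\dots,\Pi_{r-1}$. Then $D=\tilde F-F$ lies in $M_r$, and $D=zD'$ with $D'\in M$. The equation $B(\tilde F,\tilde F)=B(F,F)$ gives
$$2B(F,D)=-B(D,D)=-zB(D',D)\equiv0\bmod z^{r+1}.$$
Hence $\Pi_rD\in L_r$. Given the earlier projections, the possible values of $\Pi_rF$ therefore lie in one translate of $L_r$.

We have $|\Pi F|^2=\sum_r|\Pi_rF|^2$ and $\sum_r\operatorname{rk}L_r\le\Delta$. Applying Lemma 4 successively for $r=N-1,\dots,0$ gives (14). ∎

**Appendix C: Proof of Theorem 2.—** Encode each row and its reversal by
$$P_\tau(z)=\sum_{x=1}^\ell s_{x,\tau}z^{x-1},\qquad P^*_\tau(z)=z^{\ell-1}P_\tau(1/z).$$
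Put $X(s)=(P_1,\dots,P_t,P_1^*,\dots,P_t^*)$, and extend $X$ linearly to real arrays. The coefficient of $z^j$ is $X_j=(s_{j+1,\cdot},s_{\ell-j,\cdot})$. For $j<m=\lfloor\ell/2\rfloor$, all the spins occurring in these coefficients are distinct.

With $q(X,\tilde X)=X^TS\tilde X$ we have
$$q\big(X(s),X(s)\big)=2z^{\ell-1}\Big[t\ell+\sum_{r=1}^{\ell-1}C_r(s)(z^r+z^{-r})\Big].$$
Set $F=(X(s),X(s'))$, $n=2t+2t'$ and $B=q\oplus(-q)$. Resonance is then the equation $B(F,F)=2(t-t')\ell z^{\ell-1}$.

Apply Proposition 5 with $\varepsilon=p/(5120\chi)$, which is allowed for $t\le\frac14c_\varepsilon\ln\ell$. Split each family into *classes* $\mathcal C$ according to the value $y=\Pi F$. Two members of a class differ by an element of $I$, and all their pairings under $B$ have degree less than $N$. Therefore
$$B(F,\tilde F)=B(F,F)\qquad\text{for all }F,\tilde F\in\mathcal C. \tag{17}$$

In particular $B(F-\tilde F,F-\tilde F)=0$. The coefficient of $z^{\ell-1}$ in this identity gives $|s-\tilde s|=|s'-\tilde s'|$. So $\mathcal C$ is the graph of a bijection between two sets of arrays $\mathcal P$ and $\mathcal P'$. By Cauchy–Schwarz,
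$$W(\mathcal C):=\sum_{(s,s')\in\mathcal C}\sqrt{\mu(s)\mu'(s')}\le\sqrt{\mu(\mathcal P)\mu'(\mathcal P')}. \tag{18}$$
The same inequality holds for any subset of the class.

Let $V\subset\mathbb R^{\ell t}$ be the span of differences of elements of $\mathcal P$, and let $\kappa$ be its codimension. By (7), $\mu(\mathcal P)\le e^{-p\kappa}$. We prove three bounds on $W(\mathcal C)$.

*First bound: the rank of $\Pi$.* Write $\bar M,\bar I$ for the images of $M,I$ in $\mathcal V/z^N\mathcal V$. On this space, the coefficient of $z^{N-1}$ in $B$ is a nondegenerate real bilinear form, for which $\bar M$ and $\bar I$ are orthogonal. Thus $\dim\bar M+\dim\bar I\le nN$, and
$$\Delta=\dim\bar M-\dim\bar I\le nN-2\dim\bar I.$$

Let $I_1$ be the projection of $I$ onto the first $2t$ components. It contains $X(V)$ and is invariant under $z$. Let $d_j$ be the codimension in $\mathbb R^{2t}$ of the space of $z^j$-coefficients of those elements of $I_1$ that are divisible by $z^j$. The $d_j$ are nonincreasing, and the image of $I_1$ modulo $z^k$ has codimension $\sum_{j<k}d_j$.

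For $k=m$ this sum is at most $\kappa$, because $s\mapsto X(s)\bmod z^m$ is onto. For $k=N\le5m$ it is therefore at most $5\kappa$. Hence $\dim\bar I\ge2tN-5\kappa$, and
$$\Delta+4(t-t')\ell\le10\kappa. \tag{19}$$
With (18), this gives
$$W(\mathcal C)\le e^{-p\Delta/20}. \tag{20}$$

*Second bound: the size of $y$.* Write $y=\Xi s+\Xi's'$, where $\Xi s=\Pi(X(s),0)$ and $\Xi's'=\Pi(0,X(s'))$. Both maps have norm at most $\sqrt2$. Let $\mathbf g$ be a standard Gaussian vector in the range of $\Pi$. Regularity gives
$$\mathbb E_\mu e^{|\Xi s|^2/(8\chi)}=\mathbb E_{\mathbf g}\mathbb E_\mu e^{\mathbf g\cdot\Xi s/(2\sqrt\chi)}\le\mathbb E_{\mathbf g}e^{|\mathbf g|^2/4}=2^{\Delta/2},$$
and likewise for $\Xi'$. Every pair in the class has $|\Xi s|\ge|y|/2$ or $|\Xi's'|\ge|y|/2$. Applying Markov's inequality and (18) to these two subsets gives
$$W(\mathcal C)\le2\,e^{\Delta-|y|^2/(64\chi)}. \tag{21}$$

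*Third bound: heavy classes are trivial.* We claim that, for large $\ell$, a class containing an accidental pair satisfies
$$W(\mathcal C)\le e^{-p^2\ell/40}. \tag{22}$$
By (18), it suffices to assume
$$\mu(\mathcal P)>e^{-p^2\ell/20} \tag{23}$$
and show that all pairs in $\mathcal C$ are trivial. Under (23) we have $\kappa<\ell/40$, so (19) forces $t=t'$. Writing $X=X(s)$ and $X'=X(s')$, Eq. (17) becomes $q(X,\tilde X)=q(X',\tilde X')$ throughout the class.

Fix a row $\tau$. By counting dimensions, there is a nonzero real polynomial $u$ of degree at most $2\kappa$ such that the two arrays with row $\tau$ equal to $u$ or to $zu$, and all other rows zero, lie in $V$. Their images under $X$ are
$$u\,e_\tau+u^*e_{t+\tau},\qquad zu\,e_\tau+z^{-1}u^*e_{t+\tau}. \tag{24}$$
These are independent over the field $\mathbb R(z)$. Since $\tau$ is arbitrary, $X(\mathcal P)$ spans $\mathbb R(z)^{2t}$.

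Choose a basis from $X(\mathcal P)$. Its partners have the same nonsingular Gram matrix under $q$, so they also form a basis. Let $T(z)$ be the invertible rational matrix sending the first basis to the second. Pairing with the basis vectors shows that $X'=TX$ on the whole class.

The identity $X(z)=z^{\ell-1}SX(1/z)$, and the same identity for $X'$, imply
$$T(z)=S\,T(1/z)\,S. \tag{25}$$
Moreover, $T$ maps $X(V)$ to polynomial vectors. Multiplying the second vector in (24) by $z$ and subtracting the first shows that
$$(z^2-1)\,u\,Te_\tau\ \text{ is a polynomial vector.} \tag{26}$$

Expand one row of the matrix $T$ at the origin as $z^k(\rho_0+\rho_1z+\cdots)$, with $\rho_0\ne0$. The coefficient of $z^{k+j}$ in the corresponding component of $TX$ is
$$\rho_0\cdot X_j+\eta_j,\qquad\eta_j=\sum_{i=1}^j\rho_i\cdot X_{j-i}. \tag{27}$$
For $s\in\mathcal P$ it must be $\pm1$ if $0\le k+j<\ell$, and zero otherwise. Call this *test $j$*. We now keep $T$ fixed, sample $s$ from $\mu$, and reveal $X_0,\dots,X_{m-1}$ in order.

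Suppose that $\rho_0$ is not a signed coordinate vector. If it has at least two nonzero entries, varying two of the corresponding spins gives at least three values of (27). If it has one nonzero entry, of modulus different from $1$, the two values of (27) cannot both pass. In either case each test fails with conditional probability at least $p^2$. Then $\mu(\mathcal P)\le e^{-p^2m}$, contradicting (23).

So $\rho_0$ is a signed coordinate vector. All components of $X$ and $X'$ have nonzero constant terms, so $k=0$. This holds for every row of $T$. Thus $T$ has no pole at zero and, by (25), none at infinity. By (25) and (26), each entry of $T$ has at most $2\kappa+2$ poles on the Riemann sphere, counted with multiplicity.

Suppose that the row is not constant, and let $d\ge1$ be the first index with $\rho_d\ne0$. A nonzero rational function has as many zeros as poles, so $d\le2\kappa+2$. Hence $m-d\ge\ell/4$ for large $\ell$.

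For $d\le j<m$, the vectors $X_0,\dots,X_{j-d-1}$ determine all $\eta_i$ with $i<j$. Given these vectors, $\eta_j\ne0$ with probability at least $p$. By comparison with a binomial variable and Hoeffding's inequality, at least $p\ell/8$ of these $\eta_j$ are nonzero, except with probability $e^{-p^2\ell/8}$.

On the other hand, $\eta_j$ is known before $X_j$ is revealed. When it is nonzero, test $j$ fails with conditional probability at least $p$. The probability of meeting at least $p\ell/8$ such tests and passing them all is at most $e^{-p^2\ell/8}$. Therefore $\mu(\mathcal P)\le2e^{-p^2\ell/8}$, again contradicting (23) for large $\ell$.

It follows that $T$ is a constant signed permutation matrix. By (25) it commutes with $S$, so it belongs to $G_t$. All pairs in the class are trivial, which proves (22).

*Summation.* For a class containing an accidental pair, take the weighted geometric mean of (20), (21) and (22), with weights $1/2$, $p/80$ and $1/2-p/80\ge1/4$. This gives
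$$W(\mathcal C)\le2\,e^{-p^2\ell/160}\,e^{-\varepsilon\Delta-\varepsilon|y|^2}.$$
By (14), the sum over such classes in one family is at most $2e^{-p^2\ell/160}$. Summing over families bounds the left side of (8) by $2e^{\sqrt\ell-p^2\ell/160}$. Theorem 2 follows with $c=\min(c_\varepsilon/4,\,p^2/200)$. ∎

**Appendix D: A finite averaging window.—** Consider the model (9). We show that, for almost every $\alpha>0$, Theorem 1 remains true when $J$ is averaged over any interval of length at least $e^{\ell^3}$. The constant $c'$ may decrease, and $\ell_0$ now also depends on $\alpha$.

Let $g(\alpha)=\sum_{r<\ell}n_rr^{-\alpha}$, with integers $|n_r|\le\ell^2$ not all zero. Nazarov's form of Turán's lemma [21] gives, for measurable $E\subset[0,\ell^2]$ of positive measure,
$$\sup_{[0,\ell^2]}|g|\le\ell^{\ell^2}\big(C\ell^2/|E|\big)^{\ell}\,\sup_E|g|,$$
where $C\ge1$ is absolute. At $\alpha=\ell^2$ the first nonzero term dominates, so the left side is at least $\frac12\ell^{-\ell^2}$ for large $\ell$. The subset of $[0,\ell^2]$ where $|g|\le e^{-\ell^3/2}$ thus has measure at most $C\ell^2e^{-\ell^2/3}$.

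There are at most $(2\ell^2+1)^\ell$ choices of $g$. By the Borel–Cantelli lemma, for almost every $\alpha>0$ and all large $\ell$, all of them satisfy $|g(\alpha)|>e^{-\ell^3/2}$.

Now $|C_r(s)-C_r(s')|\le2t\ell\le\ell^2$ and $N_2\ge2/\ell$. The phase of each nonresonant pair therefore has average at most $\ell e^{-\ell^3/2}$ in modulus over the interval. Since $\sum_{s,s'}|\Psi(s)\Psi'(s')|\le2^{t\ell}$, the total change in (6) is at most $\ell\,2^{t\ell}e^{-\ell^3/2}$, which is negligible. ∎
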